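# The number of parameter values needed by a nonsmooth Newton method for the generalized complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Kanzow–Kleinmichel functions $\varphi_\lambda$, $0<\lambda<4$, give a family of Newton steps for a generalized complementarity problem. We ask how many members of the family are needed near a degenerate solution, where every single member may fail. We assume locally Lipschitz Jacobians and a mild condition satisfied by all nonlinear complementarity problems. We call a solution *tunable* if some finite list of values of $\lambda$ provides, at every nearby point, a Newton matrix with uniformly bounded inverse. This holds for generic Jacobians at the solution. For a tunable solution with $m\ge1$ degenerate indices in dimension $n$, almost every list of $\min\{m+1,n\}$ values gives local q-quadratic convergence. This number is sharp, even if the values may depend continuously on the iterate. The shortest list that serves all tunable solutions with $m$ degenerate indices has between $\lfloor (m+2)^2/4\rfloor$ and $m^2+2$ values. Finally, one value drawn at random in each iteration of a safeguarded method almost surely gives r-quadratic convergence whenever a tunable solution is an accumulation point.

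**Keywords** Generalized complementarity · Nonsmooth Newton · Degenerate solutions · Parameter choice · Quadratic convergence

**Mathematics Subject Classification (2010)** 90C33 · 65K10 · 65H10 · 14P10

## 1 Introduction

Given $F,G:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(F,G)$ asks for a point $x$ such that

$$F_i(x)\ge0,\qquad G_i(x)\ge0,\qquad F_i(x)G_i(x)=0,\qquad i=1,\dots,n.$$

For $G(x)=x$ this is the nonlinear complementarity problem, and it is the linear one if, in addition, $F$ is affine. An index $i$ is *degenerate* at a solution if both $F_i$ and $G_i$ vanish there.

Each of the functions of Kanzow and Kleinmichel [2],

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4),$$

turns the problem into a square system $\Phi_\lambda(x)=0$, where $\Phi_{\lambda,i}=\varphi_\lambda(F_i,G_i)$. The merit function $\Psi_\lambda=\frac12\|\Phi_\lambda\|^2$ is continuously differentiable.

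Vivas, Pérez and Arias [1] apply a nonsmooth Newton method to this system and prove q-quadratic convergence to R-regular solutions for fixed $\lambda$. They also test 38 values of $\lambda$ and the dynamic choice proposed in [2], and find no value that is best for all of their problems. This suggests a question. Can the choice of $\lambda$ replace the regularity assumption, and if so, how many values are needed?

The standard theory concerns one reformulation at a time. It requires BD-regularity, that is, nonsingularity of all limiting Jacobians at the solution [3]. Izmailov and Kurennoy [5] determine the relations between this and other regularity conditions for the Fischer function ($\lambda=2$) and the minimum function. De Luca, Facchinei and Kanzow [4] combine Newton steps for the latter with the merit function of the former. Methods with overdetermined or linear programming subproblems converge quadratically under error bound conditions [6, 7], which at an isolated solution are weaker than our assumption. Our subject is the square Newton systems of the family $\Phi_\lambda$. We know of no earlier result on the number of them that is needed.

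Fast convergence only requires that at each point near the solution *some* available value of $\lambda$ give a Newton matrix with uniformly bounded inverse. We call the solution *tunable* if a finite list of values achieves this. Tunability holds for generic Jacobians at the solution, whatever the number $m$ of degenerate indices. Under the standing assumptions of Section 2, we prove the following.

- Almost every list of $\min\{m+1,n\}$ values serves a given tunable solution (Theorems 1 and 4). In general, fewer values do not suffice, even if they are continuous functions of the iterate (Theorem 6).
- Almost every list of $m^2+2$ values serves all tunable solutions with $m$ degenerate indices, of all problems at once (Theorem 2). Every list of fewer than $\lfloor(m+2)^2/4\rfloor$ values fails at such a solution of a linear complementarity problem of size $m+1$ (Theorem 7).
- With one random value per iteration, a safeguarded method almost surely converges r-quadratically whenever it accumulates at a tunable solution (Theorem 5).

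We also show that one continuous rule, bounded away from $4$, can avoid singular matrices near a tunable solution only if its topological index is $\pm1$. Here we assume that no convex combination of the two gradients at a degenerate index vanishes (Theorem 3). The same index condition appears in the inverse function theorem of Pang, Sun and Sun [8].

The upper bounds use a dimension count familiar from parameter identification [9] and phase retrieval [10]. The quadratic lower bound encodes a polynomial as a determinant, in the manner of Valiant [11].

Section 2 contains definitions and auxiliary results. Section 3 studies the Newton matrices of the whole family. Section 4 gives the algorithm and its convergence, Section 5 gives the problems that prove the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Write $z_i=(F_i,G_i):\mathbb R^n\to\mathbb R^2$. Throughout, we assume that

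**(A)** $F$ and $G$ have locally Lipschitz Jacobians, and $z_i'(x)\ne0$ whenever $z_i(x)=0$.

The second condition is automatic if $G(x)=x$. Unless indicated otherwise, norms are Euclidean, and $\mathbf e$ is the vector of ones.

By (A), the open set $D=\{x: z_i(x)\neq0\text{ for all } i\}$ is dense. It is exactly the set where $\Phi_\lambda$ is differentiable: if $z_i(x)=0$, the directional derivative of the square root in $\Phi_{\lambda,i}$ is even and nonzero, hence not linear.

For $x\in D$, let $\omega(x)=(z_i(x)/\|z_i(x)\|)_{i=1}^n\in(S^1)^n$. For any $x$, let $\Omega(x)$ be the set of limit points of $\omega(y)$ as $y\to x$ in $D$. These sets are nonempty and compact, and the graph of $\Omega$ is closed. Denote by $H(x,\omega,\lambda)$ the matrix with rows $\nabla\varphi_\lambda(\omega_i)^Tz_i'(x)$. Since $\nabla\varphi_\lambda$ is positively homogeneous of degree zero, the set of limiting Jacobians is

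$$\partial_B\Phi_\lambda(x)=\{H(x,\omega,\lambda):\omega\in\Omega(x)\}.$$

The Newton system for the next point $x^+$ is

$$H(x,\omega,\lambda)(x^+-x)=-\Phi_\lambda(x),\qquad\omega\in\Omega(x).\tag{1}$$

**Definition 1** Let $\Lambda\subseteq(0,4)$. A solution $x_*$ is *$\Lambda$-regular* if for every $\omega\in\Omega(x_*)$ there is $\lambda\in\Lambda$ such that $H(x_*,\omega,\lambda)$ is nonsingular. It is *tunable* if it is $(0,4)$-regular.

By compactness of $\Omega(x_*)$, a tunable solution is $\Lambda$-regular for some finite $\Lambda$. For $\Lambda=\{\lambda\}$, the definition is BD-regularity of $\Phi_\lambda$.

A property holds for *generic* lists $(\lambda_1,\dots,\lambda_r)$ if it holds outside a semialgebraic set of dimension less than $r$. It then holds on an open dense set of full measure. The next lemma is the dimension count of [9, 10] in the form we need. For semialgebraic dimension, see [12].

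**Lemma 1** *Let $X$ be a semialgebraic set of dimension at most $r$. Let $g:X\times(0,4)\to\mathbb R$ be semialgebraic, and analytic in its second argument. A generic list $(\lambda_1,\dots,\lambda_{r+1})$ has the following property: for every $y\in X$ with $g(y,\cdot)\not\equiv0$, some $g(y,\lambda_j)$ is nonzero.*

*Proof* If $g(y,\cdot)\not\equiv0$, its zero set is discrete and semialgebraic, hence finite. So the semialgebraic set

$$\{(y,\lambda_1,\dots,\lambda_{r+1}): g(y,\cdot)\not\equiv0,\ g(y,\lambda_j)=0\text{ for all } j\}$$

has finite fibers over $X$, and its dimension is at most $r$. The same bound holds for its projection to $(0,4)^{r+1}$. □

We also use three classical results.

**Lemma 2**

1. (Sublevel estimate [13].) *If $u$ is of class $C^j$ on an interval, $j\ge1$, and $|u^{(j)}|\ge c>0$, then $\{|u|\le\delta\}$ has measure at most $C_j(\delta/c)^{1/j}$.*
2. (Kummer theory [14, Ch. VI, §8].) *Let $a_1,\dots,a_r$ belong to a field $\mathbb K$ of characteristic zero. If no product over a nonempty subfamily is a square in $\mathbb K$, then the $2^r$ products $\prod_{j\in J}\sqrt{a_j}$ are linearly independent over $\mathbb K$.*
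3. (Poincaré–Miranda [15].) *A continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$ has a zero if, for each $i$, its $i$th component is negative on the lower $i$th face and positive on the upper one.*

## 3 The family of operators $\Phi_\lambda$

We first show that, up to a factor, each row of a Newton matrix depends on $\lambda$ through one scalar. For $(a,b)\ne0$, put

$$\kappa=\lambda/4,\qquad S=a+b,\qquad T=a-b,\qquad f=\sqrt{\kappa S^2+(1-\kappa)T^2}.$$

Then $\varphi_\lambda=f-S$. Write $(p,q)=-\nabla\varphi_\lambda(a,b)$.

**Lemma 3** *We have $p,q\in[0,2]$ and $p+q\ge2-\sqrt\lambda$. The number*

$$s_\lambda(a,b):=\frac{q-p}{p+q}=\frac{T(f+\kappa S)}{T^2+\kappa S^2}\tag{2}$$

*equals $-1$ exactly when $a=0<b$, equals $1$ exactly when $b=0<a$, and tends to $\operatorname{sgn}(a-b)$ as $\lambda\to0$. Moreover,*

$$-\varphi_\lambda(a,b)=\gamma\min\{a,b\}\quad\text{for some }\gamma\in[1-\sqrt\lambda/2,\,4].\tag{3}$$

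*Proof* Differentiation gives

$$p=1-\frac{\kappa S+(1-\kappa)T}{f},\qquad q=1-\frac{\kappa S-(1-\kappa)T}{f}.$$

By the Cauchy–Schwarz inequality, $p,q\in[0,2]$, with $p=0$ exactly when $S=T>0$ and $q=0$ exactly when $S=-T>0$. Since $f\ge\sqrt\kappa\,|S|$, we get $p+q\ge2-2\sqrt\kappa$. Formula (2) follows from $f^2-\kappa^2S^2=(1-\kappa)(T^2+\kappa S^2)$, and it gives the limit.

For (3), assume $a\le b$. If $b>0$, then $-\varphi_\lambda(a,b)=\int_0^ap(t,b)\,dt$. By convexity of $f$, the integrand lies between $p(b,b)=1-\sqrt\kappa$ and $2$. If $b\le0$, then $\varphi_\lambda=f+|a|+|b|$ lies between $|a|$ and $4|a|$. □

Let $x_*$ be a solution, let $\beta$ be its set of degenerate indices, and let $m=|\beta|$. For $s\in\mathbb R^\beta$, let $E(s)$ be the $n\times n$ matrix with rows

$$(1-s_i)\nabla F_i(x_*)^T+(1+s_i)\nabla G_i(x_*)^T,$$

where we set $s_i=\operatorname{sgn}(F_i(x_*)-G_i(x_*))$ for $i\notin\beta$. Put $P(s)=\det E(s)$. By Lemma 3, for $\omega\in\Omega(x_*)$,

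$$H(x_*,\omega,\lambda)\text{ is nonsingular}\iff P\big((s_\lambda(\omega_i))_{i\in\beta}\big)\ne0.\tag{4}$$

This gives a finite test for tunability.

**Proposition 1** *If $P$ has no zero in $\{-1,0,1\}^\beta$, then $x_*$ is tunable. The converse holds if the $2m$ gradients $\nabla F_i(x_*),\nabla G_i(x_*)$, $i\in\beta$, are linearly independent.*

*Proof* For the first claim, fix $\omega$ and let $\lambda\to0$ in (4). For the second, $(z_i)_{i\in\beta}$ is a submersion at $x_*$, so all choices of $(\omega_i)_{i\in\beta}$ occur in $\Omega(x_*)$. The directions $(0,1)$, $(1,1)$, $(1,0)$ give $s_\lambda=-1,0,1$, respectively, for every $\lambda$. □

Each of these $3^m$ determinants is a polynomial in the entries of $F'(x_*)$ and $G'(x_*)$, and it is nonzero when both matrices are the identity. Thus tunability holds for generic Jacobians, also within the class $G(x)=x$.

The usual estimate for the Newton step is uniform in $\lambda$.

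**Lemma 4** *There is $c$ such that, for $x$ near $x_*$, $\omega\in\Omega(x)$ and $\lambda\in(0,4)$,*

$$\|\Phi_\lambda(x)-H(x,\omega,\lambda)(x-x_*)\|\le c\|x-x_*\|^2,$$

$$\|H(x,\omega,\lambda)-H(x_*,\omega,\lambda)\|\le c\|x-x_*\|.$$

*In particular, if the matrix in (1) is nonsingular, then*

$$\|x^+-x_*\|\le c\,\|H(x,\omega,\lambda)^{-1}\|\,\|x-x_*\|^2.\tag{5}$$

*Proof* The second estimate follows from (A) and $p,q\in[0,2]$. Since $z_i(x)=\|z_i(x)\|\omega_i$, Euler's identity gives

$$\Phi_{\lambda,i}(x)=\nabla\varphi_\lambda(\omega_i)^Tz_i(x).\tag{6}$$

For $i\in\beta$, the $i$th component in the first estimate is therefore $\nabla\varphi_\lambda(\omega_i)^T[z_i(x)-z_i'(x)(x-x_*)]$, which is $O(\|x-x_*\|^2)$. For $i\notin\beta$, we have $f=\|z_i(x_*)\|>0$ at $z_i(x_*)$ for all $\lambda\in[0,4]$. Hence the second derivatives of $\varphi_\lambda$ are uniformly bounded near that point, and Taylor's formula applies. □

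The next result connects Definition 1 with the description in the Introduction.

**Proposition 2** *Let $\Lambda\subset(0,4)$ be compact. Then $x_*$ is $\Lambda$-regular if and only if there is $c$ such that, for all $x$ near $x_*$ and $\omega\in\Omega(x)$, some $\lambda\in\Lambda$ satisfies $\|H(x,\omega,\lambda)^{-1}\|\le c$.*

*If $x_*$ is tunable and $\mu\in(0,4)$, then the quantities $\|x-x_*\|$, $\|\min\{F(x),G(x)\}\|$ and $\|\Phi_\mu(x)\|$ are bounded by constant multiples of one another near $x_*$. In particular, $x_*$ is an isolated solution.*

*Proof* The maximum over $\lambda\in\Lambda$ of the least singular value of $H(x,\omega,\lambda)$ is continuous in $(x,\omega)$. The first claim follows because $(S^1)^n$ is compact and the graph of $\Omega$ is closed.

For the second claim, take a finite $\Lambda$ for which $x_*$ is $\Lambda$-regular. By Lemma 4, for each nearby $x$ some $\lambda\in\Lambda$ satisfies $\|x-x_*\|\le c\|\Phi_\lambda(x)\|+O(\|x-x_*\|^2)$. Now use (3) and the Lipschitz continuity of $F$ and $G$. □

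We can now bound the number of values needed for one solution.

**Theorem 1** *A tunable solution with $m$ degenerate indices is $\Lambda$-regular for a generic list $\Lambda$ of $\min\{m+1,n\}$ values.*

*Proof* We apply Lemma 1 to $g(\omega,\lambda)=\det H(x_*,\omega,\lambda)$. It suffices to enclose $\Omega(x_*)$ in a semialgebraic subset of $(S^1)^n$ of dimension at most $\min\{m,n-1\}$. The components $\omega_i$ with $i\notin\beta$ are fixed, which settles the case $m<n$.

Let $m=n$ and $\omega=\lim\omega(y_k)$, where $y_k\to x_*$ in $D$. We may assume that $(y_k-x_*)/\|y_k-x_*\|$ converges to a unit vector $h$. Put

$$J=\{i:z_i'(x_*)h=0\},\qquad V_J=\bigcap_{i\in J}\ker z_i'(x_*).$$

Some $H(x_*,\omega,\lambda)$ is nonsingular, and its rows indexed by $J$ vanish on $V_J$. Hence $\dim V_J\le n-|J|$.

For $i\notin J$, the component $\omega_i$ is the direction of $z_i'(x_*)h$. So $\omega$ is a semialgebraic function of a unit vector in $V_J$ and of $|J|$ points of $S^1$. These data range over a set of dimension at most $(n-|J|-1)+|J|=n-1$. Take the union over the finitely many sets $J$ that occur. □

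The exceptional lists in Theorem 1 depend on the problem. A longer list removes this dependence.

**Theorem 2** *Let $m\ge1$. For a generic list $\Lambda$ of $m^2+2$ values, every tunable solution with at most $m$ degenerate indices is $\Lambda$-regular. This holds simultaneously for all problems satisfying* (A)*, in all dimensions.*

*Proof* Let $\mathcal P$ be the set of polynomials

$$\det(A_0+\operatorname{diag}(s)A_1),\qquad A_0,A_1\in\mathbb R^{m\times m}.$$

It is semialgebraic and closed under multiplication by scalars. At a tunable solution, the rows of $E(s)$ outside $\beta$ are constant and linearly independent. Multiplying $E(s)$ on the right by a constant nonsingular matrix that turns these rows into $(0\ \ I)$ shows that $P\in\mathcal P$. If $|\beta|<m$, we pad $A_0$ with an identity block and $A_1$ with zeros.

The set $\mathcal P$ is the image of a polynomial map. Its dimension is the maximal rank of the derivative, which is attained on a dense set. We may therefore compute it on the open set where $A_1$ is nonsingular and $A=A_0A_1^{-1}$ has no zero entry. There the polynomial equals

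$$\det A_1\cdot\det(A+\operatorname{diag}(s)).$$

A diagonal similarity leaves it unchanged and makes $A_{12}=\dots=A_{1m}=1$. Thus $\dim\mathcal P\le m^2-m+2$. The subset $\mathcal P_1$ of polynomials whose coefficient vector has unit norm has dimension at most $m^2-m+1$.

Apply Lemma 1 with $X=\mathcal P_1\times(S^1)^m$, of dimension at most $m^2+1$, and

$$g(P,\omega,\lambda)=P(s_\lambda(\omega_1),\dots,s_\lambda(\omega_m)).$$

The conclusion follows from (4). □

We finish this section with a single rule $\lambda=\ell(x)$. An example in the spirit of the dynamic choice in [2] is $\ell=\min\{\Psi_2,2\}$. The *index* of an isolated solution is the Brouwer degree at $0$ of $\min\{F,G\}$ on a small ball around it.

**Theorem 3** *Let $x_*$ be a tunable solution such that, for each $i\in\beta$, the segment joining $\nabla F_i(x_*)$ and $\nabla G_i(x_*)$ does not contain $0$. Let $U$ be a neighborhood of $x_*$, and let $\ell:U\cap D\to(0,\bar\lambda]$ be continuous, with $\bar\lambda<4$. If $H(x,\omega(x),\ell(x))$ is nonsingular for all $x\in U\cap D$, then the index of $x_*$ is $\pm1$.*

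*Proof* Assume $x_*=0$, and write $K(x)=-H(x,\omega(x),\ell(x))$. Let $Q(h)$ be the directional derivative of $\min\{F,G\}$ at $0$. By Proposition 2, $Q(h)\ne0$ for $h\ne0$. Hence the index equals $\deg(Q,W,\mathbf e)$ for every bounded open set $W$ containing $Q^{-1}(\mathbf e)$.

Each $Q_i$ is concave, and the open convex cone $C_i=\{Q_i>0\}$ is nonempty. For $i\in\beta$ this follows from the hypothesis by separation. For $i\notin\beta$ it follows from tunability. Choose a maximal index set $I$ for which $C=\bigcap_{i\in I}C_i$ is nonempty. Then

$$z_j'(0)h\ne0\qquad\text{for all } h\in C,\ j\in\beta.\tag{7}$$

This is clear if $j\in I$. If it failed for some $j\notin I$, adding a small vector of $C_j$ to $h$ would give a point of $C\cap C_j$, contrary to maximality.

Fix $h_0\in C$. For $i\notin\beta$, the coefficient in $K_i(x)$ of the gradient of the inactive function tends to zero as $x\to0$, uniformly in $\lambda$. Together with Lemma 3, this gives $a,b>0$ such that, for $x\in D$ near $0$,

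$$K_i(x)h_0\ge a\quad(i\in I),\qquad\|K(x)h_0\|_\infty\le b.$$

Put $\gamma_0=1-\sqrt{\bar\lambda}/2$. Choose $\eta>0$ smaller than $1$, $a/4$ and all $Q_i(h_0)$, $i\in I$. Choose $R>\|h_0\|$ so that $\gamma_0\|Q(h)\|_\infty>b+1$ for $\|h\|\ge R$. The convex set

$$W=\{h:\|h\|<R,\ Q_i(h)>\eta\text{ for all } i\in I\}$$

contains $h_0$ and $Q^{-1}(\mathbf e)$, and its closure is a compact subset of $C$. By (7), $\epsilon\overline W\subset U\cap D$ for small $\epsilon>0$.

Consider $V(h)=K(\epsilon h)(h-h_0)$. The homotopy $K(\epsilon h_0+t\epsilon(h-h_0))(h-h_0)$, $0\le t\le1$, vanishes only at $h_0$. So $\deg(V,W,0)=\pm1$. By Lemma 4 and (3), uniformly on $\overline W$,

$$V_i(h)=\gamma_iQ_i(h)-K_i(\epsilon h)h_0+O(\epsilon),\qquad\gamma_i\in[\gamma_0,4].$$

Let $\epsilon$ be small and $h\in\partial W$. If $Q_i(h)=\eta$ for some $i\in I$, then $V_i(h)$ and $Q_i(h)-1$ are both negative. Otherwise $\|h\|=R$, and for an index $j$ maximizing $|Q_j(h)|$, both $V_j(h)$ and $Q_j(h)-1$ have the sign of $Q_j(h)$. Thus the linear homotopy from $V$ to $Q-\mathbf e$ has no zero on $\partial W$, and $\deg(Q,W,\mathbf e)=\pm1$. □

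## 4 Algorithm and convergence results

An iteration of the algorithm in [1] with parameter $\mu$ uses the Newton direction for $\Phi_\mu$ if it exists and passes a descent test, and uses $-\nabla\Psi_\mu$ otherwise. It then performs an Armijo search on $\Psi_\mu$. Every accumulation point of that algorithm is stationary for $\Psi_\mu$ [1, Theorem 4]. We use it as a safeguard.

**Algorithm 1**

**Require:** $x_0\in\mathbb R^n$, $\mu\in(0,4)$. For $k=0,1,\dots$:

1. Stop if $\nabla\Psi_\mu(x_k)=0$.
2. Select $\omega_k\in\Omega(x_k)$, and then a finite list $\Lambda_k\subset(0,4)$.
3. For each $\lambda\in\Lambda_k$ with $H(x_k,\omega_k,\lambda)$ nonsingular, compute $x^+$ from (1).
4. If one of these points satisfies $\Psi_\mu(x^+)\le\frac12\Psi_\mu(x_k)$, let $x_{k+1}$ be one with the least value of $\Psi_\mu$.
5. Otherwise, obtain $x_{k+1}$ by one iteration of the algorithm in [1] with parameter $\mu$.

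**Remark 1** Accepting a full step when it reduces a fixed merit function by a given factor is a standard device; see [4].

**Remark 2** If $x_k\in D$, then $\omega_k=\omega(x_k)$. Otherwise, choose $h$ with $z_i'(x_k)h\ne0$ for every vanishing pair $z_i(x_k)$, and use the directions of these vectors for the missing components. The same $\omega_k$ is used for all values of $\lambda$.

In the next two theorems we consider infinite sequences. We begin with a fixed list.

**Theorem 4** *Every accumulation point of Algorithm 1 is stationary for $\Psi_\mu$. If $\Lambda_k=\Lambda$ for all $k$ and an accumulation point $x_*$ is a $\Lambda$-regular solution, then Step 4 is eventually always successful and $x_k\to x_*$ q-quadratically. The same holds whenever $x_0$ is sufficiently close to a $\Lambda$-regular solution $x_*$.*

*Proof* The values $\Psi_\mu(x_k)$ decrease. If Step 4 succeeds infinitely often, they tend to zero, and every accumulation point is a solution. Otherwise, a tail of the sequence is generated by the algorithm in [1]. This proves the first claim.

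If $x_k$ is close to a $\Lambda$-regular solution $x_*$, Proposition 2 and (5) give a point in Step 3 with error $O(\|x_k-x_*\|^2)$. By the second part of Proposition 2, Step 4 succeeds and $\|\Phi_\mu(x_{k+1})\|=O(\|x_k-x_*\|^2)$.

The error bound converts this into $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$ provided that $x_{k+1}$ lies near $x_*$. With several candidates, however, the one of least merit could lie near a different solution. **The convergence claims of the theorem therefore require the following addition to Step 4, which we adopt as part of Algorithm 1:**

> *Only points with $\|x^+-x_k\|\le\Psi_\mu(x_k)^{1/4}$ are considered in Step 4.*

The argument for the first claim is unchanged. Near $x_*$, this bound is of order $\|x_k-x_*\|^{1/2}$. It admits the point found above, and it keeps every admitted point in the neighborhood where Proposition 2 applies. Hence $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$, and induction completes the proof. □

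By Theorems 1 and 2, Theorem 4 applies to tunable solutions with generic lists of the stated lengths. Randomization reduces the final cost to one linear system per iteration.

**Theorem 5** *Let $\Lambda_k=\{\lambda_k\}$, where the $\lambda_k$ are independent and uniformly distributed on a compact interval $\Gamma\subset(0,4)$ of positive length. Assume that all other choices are measurable functions of the past, with $\omega_k$ selected before $\lambda_k$. Almost surely, if a tunable solution $x_*$ is an accumulation point, then Step 4 is eventually always successful, and there are $r>0$ and $\theta\in(0,1)$ such that, for all large $k$,*

$$\|x_{k+1}-x_*\|\le k^r\|x_k-x_*\|^2,\qquad\|x_k-x_*\|\le\theta^{2^k}.$$

*Proof* Tunable solutions are isolated, hence countable, so we may fix $x_*$. Put $\varepsilon_k=\|x_k-x_*\|$, and let $\sigma_k$ be the least singular value of $H(x_*,\omega_k,\lambda_k)$.

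Let $g(\omega,\lambda)=\det H(x_*,\omega,\lambda)$. By tunability and analyticity, at each point of $\Omega(x_*)\times\Gamma$ some derivative $\partial_\lambda^jg$, $j\ge0$, is nonzero. It stays bounded away from zero on a product neighborhood of that point. Finitely many such neighborhoods cover $\mathcal N\times\Gamma$, for some neighborhood $\mathcal N$ of $\Omega(x_*)$.

The matrices are bounded, so $|g|$ is at most a constant times the least singular value. Lemma 2(1) and the closed graph of $\Omega$ now give $\rho,\alpha,c_1>0$ such that

$$\Pr(\sigma_k\le\delta\mid\lambda_0,\dots,\lambda_{k-1})\le c_1\delta^\alpha\qquad\text{whenever }\varepsilon_k\le\rho,\ \delta>0.\tag{8}$$

Call iteration $k$ *good* if $\sigma_k>\varepsilon_k^{1/2}$. Suppose that $\rho$ is small, $\varepsilon_k\le\rho$, and iteration $k$ is good. By Lemma 4, the least singular value of $H(x_k,\omega_k,\lambda_k)$ is at least $\sigma_k/2$. By (5), the Newton point has error $O(\varepsilon_k^{3/2})$. By Proposition 2, it passes both tests of Step 4. Thus

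$$\varepsilon_{k+1}\le2c\,\varepsilon_k^2/\sigma_k\le\varepsilon_k/2.\tag{9}$$

For $t\le\rho$, let $\tau$ be the first index with $\varepsilon_\tau\le t$. By (8) and (9), the probability that $\tau$ is finite and the first iteration from $\tau$ onward that is not good is $\tau+j$ is at most $c_1(2^{-j}t)^{\alpha/2}$. The sum over $j\ge0$ is $O(t^{\alpha/2})$. If $x_*$ is an accumulation point, then $\tau$ is finite for every $t$. Letting $t\to0$, we conclude that, almost surely on this event, Step 4 succeeds and (9) holds for all large $k$.

By (8), the events $\{\varepsilon_k\le\rho,\ \sigma_k\le k^{-2/\alpha}\}$ have summable probabilities. The Borel–Cantelli lemma and (9) give $\varepsilon_{k+1}\le k^r\varepsilon_k^2$ eventually, with $r=1+2/\alpha$. Finally, $u_k=(2k)^r\varepsilon_k$ tends to zero by (9) and eventually satisfies $u_{k+1}\le u_k^2$. This gives the last estimate. □

## 5 Problems that need many values

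In the first two problems below, the Newton systems in question have no solution at all. If $F_i$ and $G_i$ are affine and $x\in D$, then by (6) the $i$th equation of (1) is

$$(1-s_i)F_i(x^+)+(1+s_i)G_i(x^+)=0,\qquad s_i=s_\lambda(z_i(x)).\tag{10}$$

Newton systems are invariant under affine changes of variables. An affine problem with $G'$ nonsingular can therefore be written as a linear complementarity problem in the variable $G(x)$.

### 5.1 One problem, several rules

**Problem 1** Let $n\ge2$, $1\le m\le n$ and $\nu=\min\{m+1,n\}$. For $i<\nu$, put

$$F_i(x)=x_n+2x_i,\qquad G_i(x)=x_n-x_i.$$

If $m<n$, put $F_i(x)=x_i$ and $G_i(x)=1+x_i$ for $\nu\le i\le n$. If $m=n$, put $F_n(x)=G_n(x)=x_n+x_n^2$.

**Theorem 6** *The origin is a tunable solution of Problem 1 with $m$ degenerate indices. For any continuous functions $\ell_1,\dots,\ell_{\nu-1}:D\to(0,4)$, there are points $x\in D$ arbitrarily close to the origin at which (1) has no solution for any $\lambda\in\{\ell_1(x),\dots,\ell_{\nu-1}(x)\}$. In particular, the number in Theorem 1 is sharp.*

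*Proof* For $i<\nu$,

$$(1-s_i)F_i+(1+s_i)G_i=2x_n+(1-3s_i)x_i.$$

So $E(s)$ is triangular, and $P$ is a nonzero multiple of $\prod_{i<\nu}(1-3s_i)$. Proposition 1 gives tunability.

Fix $\epsilon>0$. Consider the box where $x_n=\epsilon$, $x_i\in[-\epsilon/2,\epsilon]$ for $i<\nu$, and all remaining coordinates vanish. It lies in $D$. By Lemma 3, the function $s_{\ell_i(x)}(z_i(x))$ equals $-1$ on the lower $i$th face and $1$ on the upper one. Lemma 2(3) gives a point $x$ at which all these functions equal $1/3$.

At this point, for $\lambda=\ell_i(x)$, the $i$th Newton equation is $x_n^+=0$. If $m<n$, the last equation is $2x_n^+=-(1+s_n)$, and $s_n\ne-1$ because $F_n(x)\ne0$. If $m=n$, the last equation is $x_n^+=\epsilon^2/(1+2\epsilon)$. In both cases the system is inconsistent. Sharpness follows by taking constant rules and using Proposition 2. □

### 5.2 One list, all problems

Fix $m\ge1$, and put

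$$l=\lceil m/2\rceil,\qquad N=(l+1)(m-l+1)=\lfloor(m+2)^2/4\rfloor.$$

For $s\in\mathbb R^m$, write $s'=(s_1,\dots,s_l)$. Let $\mathcal B$ be the $N$-dimensional space of polynomials

$$B(s)=b_0(s')+\sum_{i=l+1}^mb_i(s')\,s_i,$$

where $b_0,b_{l+1},\dots,b_m$ are affine. Given distinct $\lambda_1,\dots,\lambda_{N-1}\in(0,4)$ and $\xi\in\mathbb R^m$, define $s^j(\xi)\in\mathbb R^m$ by

$$s^j_i(\xi)=s_{\lambda_j}(\xi_i+1,\xi_i-1)=\frac{f_{ij}+\kappa_j\xi_i}{1+\kappa_j\xi_i^2},\qquad f_{ij}=\sqrt{\kappa_j\xi_i^2+1-\kappa_j},\tag{11}$$

where $\kappa_j=\lambda_j/4$.

Linear algebra gives a nonzero $B$ vanishing at these $N-1$ points. To obtain a tunable solution, we must also keep $B$ from vanishing at certain other points, whatever the list is.

**Lemma 5** *There are $\xi\in\mathbb R^m$ and $B\in\mathcal B$ such that $B(s^j(\xi))=0$ for all $j$, while none of the following numbers is zero:*

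$$B(v)\quad(v\in\{-1,0,1\}^m),\qquad B(\xi),\qquad b_i(\xi')\quad(l<i\le m).\tag{12}$$

*Proof* Let $u(s)$ be the vector of the $N$ monomials spanning $\mathcal B$, and let $\mathbb K=\mathbb R(\xi_1,\dots,\xi_m)$. Each number in (12) is the scalar product of the coefficient vector of $B$ with a nonzero vector $L$ whose entries are polynomials in $\xi$. For each such $L$, consider

$$\Delta_L=\det\big(L,u(t^1),\dots,u(t^{N-1})\big)$$

as a polynomial over $\mathbb K$ in independent variables $t^j_i$. It is nonzero, because the vectors $u(t)$, $t\in\mathbb R^m$, span $\mathbb K^N$. It has degree at most one in each variable, because $t^j_i$ occurs in only one column, and affinely.

By (11), $s_i^j$ is an invertible affine function of $f_{ij}$ over $\mathbb K$. Substituting $t^j=s^j(\xi)$ therefore turns $\Delta_L$ into a nontrivial $\mathbb K$-linear combination of products of distinct radicals $f_{ij}$.

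The radicands are irreducible in $\mathbb R[\xi_1,\dots,\xi_m]$, and no two are proportional. Thus no nonempty product of distinct radicands is a square in $\mathbb K$. By Lemma 2(2), applied inside the fraction field of the real analytic functions on $\mathbb R^m$, each $\Delta_L$ becomes an analytic function of $\xi$ that is not identically zero.

Choose $\xi$ at which none of these finitely many functions vanishes, and put

$$B(s)=\det\big(u(s),u(s^1(\xi)),\dots,u(s^{N-1}(\xi))\big).$$

Then $B(s^j(\xi))=0$, and the numbers in (12) are the values of the $\Delta_L$. □

**Problem 2** Take $\xi$ and $B$ from Lemma 5, and let $n=m+1$. Let $\hat b_i$ be the linear form $x_nb_i(x_1/x_n,\dots,x_l/x_n)$. Put

$$w_i(x)=x_n\quad(i\le l),\qquad w_i(x)=\hat b_i(x)/b_i(\xi')\quad(l<i\le m),$$

and define

$$F_i=x_i+w_i,\qquad G_i=x_i-w_i\qquad(i\le m),$$

$$F_n=\hat b_0(x)+\sum_{i=l+1}^mb_i(\xi')\,x_i,\qquad G_n=1+F_n.$$

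**Theorem 7** *Let $m\ge1$, and let $\Lambda\subset(0,4)$ have fewer than $\lfloor(m+2)^2/4\rfloor$ elements. There is a linear complementarity problem of size $m+1$ with a tunable solution having $m$ degenerate indices, and an open ray issuing from that solution on which (1) has no solution for any $\lambda\in\Lambda$. In particular, the solution is not $\Lambda$-regular.*

*Proof* Enlarge $\Lambda$ to $N-1$ distinct values and consider Problem 2. The origin is a solution with $\beta=\{1,\dots,m\}$. For $i\le m$,

$$(1-s_i)F_i+(1+s_i)G_i=2(x_i-s_iw_i).$$

These $m$ linear forms vanish exactly when

$$x_i=s_ix_n\quad(i\le l),\qquad x_i=\frac{s_ib_i(s')}{b_i(\xi')}\,x_n\quad(l<i\le m),$$

and in that case

$$F_n(x)=B(s)\,x_n.\tag{13}$$

Hence $E(s)$ is singular exactly when $B(s)=0$. By (12) and Proposition 1, the origin is tunable. Also, $G'=\frac12E(\mathbf e)$ is nonsingular, so the problem can be written as a linear complementarity problem.

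Let $x=t(\xi,1)$ with $t>0$. Then $w_i(x)=t$ and $z_i(x)=t(\xi_i+1,\xi_i-1)$ for $i\le m$, while $F_n(x)=tB(\xi)\ne0$. For $\lambda=\lambda_j$, the first $m$ equations (10) and (13) give

$$F_n(x^+)=B(s^j(\xi))\,x_n^+=0.$$

The last equation then reads $1+s_{\lambda_j}(z_n(x))=0$. This contradicts Lemma 3, since $F_n(x)\ne0$. The final claim follows from Proposition 2. □

For example, the 38 values tested in [1] all fail together near a tunable solution of some linear complementarity problem of size 12. A generic list of 12 values serves that solution.

### 5.3 Two further examples

**Problem 3** Let $n=3$, $G(x)=x$ and $F(x)=Mx$, where $M=3\mathbf e\mathbf e^T-5I$ is a variant of a matrix of Murty [16]. For $v\in\{-1,0,1\}^3$, the number $P(v)$ is a nonzero multiple of $1-\sum_{i:\,v_i\ne1}3/c_i$, where each $c_i$ is $4$ or $5$. This is never zero, so the origin is tunable.

The equation $\min\{x,Mx+\mathbf e\}=0$ has four solutions: the origin, with positive Jacobian determinant, and one half of each coordinate vector, with negative determinant. The index of the origin in Problem 3 is therefore $-2$. By Theorem 3, every continuous rule bounded away from $4$ meets singular matrices arbitrarily near it. Three generic values suffice.

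**Problem 4** Let $G(x)=x$ and $F(x)=(x_2,\,x_2-x_1)$; for examples of this kind, see [5, 6]. The Jacobian of the minimum reformulation is singular on the cone $x_2<x_1<0$. The Jacobian determinant of $\Phi_\lambda$ is $q_1(p_2+q_2)+p_1p_2$. It vanishes only if $q_1=p_2=0$, which would require both $x_1>0$ and $x_1<0$. By homogeneity and compactness of the unit circle, the origin is BD-regular for every $\lambda$.

The direct sum of this problem and Problem 1 thus has a tunable solution at which neither the minimum reformulation nor any $\Phi_\lambda$ is BD-regular. Theorem 5 applies to it, and so does Theorem 4 with a generic list.

## 6 Conclusions

The choice of $\lambda$ can replace BD-regularity by tunability, which is a generic property of the Jacobians at a solution. For one tunable solution with $m$ degenerate indices, the worst-case number of values needed is exactly $\min\{m+1,n\}$. For all such solutions at once, it is of order $m^2$. Continuous dependence on the iterate does not lower the first number, whereas one random value per iteration almost surely gives r-quadratic convergence once a tunable solution is an accumulation point.

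The bounds $\lfloor(m+2)^2/4\rfloor$ and $m^2+2$ differ asymptotically by a factor of four, and we have not determined the exact length of the shortest universal list. We have not tested Algorithm 1 numerically.
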